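\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\bC}{\boldsymbol C}
\newcommand{\pconv}{\overset{P}{\to}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Conditions for the Consistency of\\ Bayesian Level Set Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian level set clustering (\texttt{BALLET}) thresholds each posterior draw of a density at the $n$ observations and links the retained points that lie within distance $\delta$. Existing consistency theory requires posterior contraction in the supremum norm, whereas standard posterior theory gives a Hellinger rate $\epsilon_n$. We determine exactly when such a rate is enough. In dimension $d\ge2$, it guarantees consistency of the unmodified estimator if and only if $\delta\to0$, $n\delta^d\to\infty$ and $n\epsilon_n^2\delta\to0$. No smoothness of the true density or of the posterior draws is assumed, and nothing further is required of the prior. We also find the exact conditions when a point needs $m$ retained neighbors to form links; these can be met at every Hellinger rate. Under supremum norm consistency, we remove the logarithm from the smallest permitted radius and cover all but countably many levels of any continuous density that vanishes at infinity.
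\end{abstract}

\section{Introduction}

Density-based clustering defines clusters through the density $f_0$ that generated the data, for instance as the connected components of a level set $\{f_0\ge\lambda\}$. \citet{buch} turned this definition into a Bayesian method, called \texttt{BALLET}. Each posterior draw $f$ marks the observations with $f(x_i)\ge\lambda$ as active, active points closer than $\delta$ are linked, and the resulting random clustering is summarized by minimizing a posterior expected loss. The method can be run on the output of any Bayesian density model.

Its theory is less general. \citet{buch} prove consistency when the posterior contracts in the supremum norm, but the usual contraction theorems concern the Hellinger distance \citep{gvdv}. At the end of their Section 4, they ask whether a weaker form of contraction would do. There are two obstacles. A Hellinger bound ignores null sets, while the estimator reads $f$ only at the observations, and the same observations were used to form the posterior. Moreover, connectivity is fragile: a thin bridge of wrongly active points merges two clusters, and a thin cut of wrongly inactive points splits one.

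In this article we show that the first obstacle never arises, whatever the prior, and we find the exact point at which the second one does. A posterior with Hellinger rate $\epsilon_n$ makes $O_P(n\epsilon_n^2)$ serious errors at the observations, and a bridge needs about $1/\delta$ of them. The resulting condition $n\epsilon_n^2\delta\to0$ turns out to be both sufficient and necessary. For example, in the plane and with its default tuning, \texttt{BALLET} is guaranteed to be consistent precisely when $\epsilon_n=o\{(n\log n)^{-1/4}\}$.

\subsection{Contributions}

Our starting point is the general consistency theorem of \citet{buch} and its corollary for \texttt{BALLET}. Besides supremum norm contraction, the corollary assumes that $f_0$ is continuous, that it has mass $O(t)$ where $|f_0-\lambda|\le t$, that no components merge or split over an interval of levels around $\lambda$, and that $n\delta^d$ exceeds a constant multiple of $\log n$. Subsequent work treats martingale posteriors \citep{bw} and averages over the level \citep{lw}. The clustering guarantees in both papers again assume supremum norm contraction. \citet{gr} and \citet{lg} study the posterior of a level set, as opposed to the clustering of the sample.

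We first prove that Hellinger contraction carries over to the observed points for every prior, which gives a Hellinger version of the general theorem (Theorem~\ref{thm:general}). We then establish consistency of level set clustering under either supremum norm consistency or Hellinger contraction, with weaker requirements on $f_0$, $\lambda$ and $n\delta^d$ (Theorem~\ref{thm:main}). For $d\ge2$, each of the conditions on the tuning parameters is necessary (Theorem~\ref{thm:converse}). Finally, we settle the case of the data adaptive radius (Corollary~\ref{cor:default}), including the default choice of $\lceil\log n\rceil$ neighbors, which the earlier corollary does not cover.

Several of our tools have precedents. The delete-one identity for posteriors is familiar from cross-validation \citep{gd}, and our use of it resembles stability arguments in learning theory \citep{be}. The robustness of medians in metric spaces is classical; see \citet{minsker}. Percolation was applied to single linkage by \citet{hartigan} and \citet{penrose}. Our lattice estimates are Peierls arguments in the spirit of \citet{dp}, with a parity argument taken from \citet{timar}. Requiring several neighbors in order to prevent chaining is the idea behind \texttt{DBSCAN} \citep{ester} and robust single linkage \citep{cd}.

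\section{Bayesian Level Set Clustering Methodology}

\subsection{Level Set Clusters and Regular Levels}

The observations $\cX_n=\{x_1,\dots,x_n\}$ are independent, with law $P_0$ and density $f_0$ on $\R^d$. A \emph{sub-partition} of $\cX_n$ is a partition of a subset of $\cX_n$, whose members are called \emph{active}. For a fixed $\lambda>0$, the target $\psi_\lambda(f_0)$ groups the observations in $S_\lambda=\{f_0\ge\lambda\}$ according to the connected components of $S_\lambda$. Put
\[
U=\bigcup_{t>0}\operatorname{int}\{f_0\ge\lambda+t\},\qquad
W=\bigcap_{t>0}\overline{\{f_0>\lambda-t\}},
\]
so that $U\subseteq S_\lambda\subseteq W$. When $f_0$ is continuous, $U=\{f_0>\lambda\}$ and $W=S_\lambda$.

\begin{assumption}[Regular level]\label{ass:regular}
The set $W$ is compact, $P_0(W\setminus U)=0$, and distinct components of $U$ lie in distinct components of $W$.
\end{assumption}

This allows discontinuous densities and infinitely many clusters. For continuous densities it is almost automatic, as the next lemma, proved in Section~\ref{s:regular}, shows.

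\begin{lemma}\label{lem:regular}
Let $f_0$ be continuous and vanish at infinity. Then Assumption~\ref{ass:regular} holds for all but countably many $\lambda>0$. It holds at every level that satisfies the assumptions of \citet{buch}.
\end{lemma}

\subsection{Surrogate Clustering Function}

Fix a radius $\delta>0$ and an integer $m\ge1$. The active set of a density $f$ is $A_f=\{x\in\cX_n:f(x)\ge\lambda\}$. Call $x\in A_f$ a \emph{linking point} if the open ball $B(x,\delta)$ contains at least $m$ points of $A_f$, counting $x$. Join two linking points by an edge when their distance is less than $\delta$. The surrogate $\widetilde\psi_{\delta,m}(f)$ is the partition of $A_f$ into the components of this graph, so active points that are not linking form singletons. When $m=1$ every active point is linking, and we recover the surrogate of \citet{buch} exactly.

For $m=1$, those authors propose the radius
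\begin{equation}\label{eq:deltahat}
\hat\delta=q_{1-\gamma}\{\delta_k(x):x\in A_{\hat f}\}.
\end{equation}
Here $q_{1-\gamma}$ is the empirical $(1-\gamma)$-quantile, $\delta_k(x)$ is the distance from $x$ to its $k$th nearest observation, and $\hat f$ is a density estimate, which we take to be the posterior mean. Their defaults are $\gamma=0.01$ and $k=\lceil\log n\rceil$.

\subsection{Loss Function and Estimator}

For sub-partitions $\bC,\bC'$ with active sets $A,A'$, the rescaled Inactive/Active Binder loss with default weights is
\[
D(\bC,\bC')=\frac{|A\triangle A'|}{n}+\binom n2^{-1}\#\{\text{pairs in }A\cap A'\text{ co-clustered by exactly one of }\bC,\bC'\}.
\]
It is a metric \citep[Section 4.2]{buch}. Call a pair of observations \emph{discordant} if it meets $A\triangle A'$ or is counted in the second term. Then $D$ lies between half the fraction of discordant pairs and that fraction. We use only these two properties, so the other weights admitted by \citet{buch} change only constants.

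A model $M$ is a prior $\Pi$ on densities for which $(f,x)\mapsto f(x)$ is measurable. Its posterior is $P_M(df|\cX_n)\propto\prod_if(x_i)\,\Pi(df)$, which we assume to be defined almost surely. The estimator is any
\begin{equation}\label{eq:estimator}
\widehat\psi_{\delta,m}\in\argmin_{\bC}\int D\{\widetilde\psi_{\delta,m}(f),\bC\}\,P_M(df|\cX_n).
\end{equation}
It is \emph{consistent} if $D\{\widehat\psi_{\delta,m},\psi_\lambda(f_0)\}\pconv0$. The \texttt{BALLET} estimator is $\widehat\psi_{\delta,1}$.

\section{Consistency theory}\label{s:theory}

Section~\ref{s:general} gives a bound for arbitrary density-based clustering functions, and Section~\ref{s:application} applies it to level sets. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The posterior \emph{contracts at Hellinger rate} $\epsilon_n$ if $P_M\{h(f,f_0)>K_n\epsilon_n|\cX_n\}\pconv0$ whenever $K_n\to\infty$. It is \emph{supremum norm consistent} if $P_M(\|f-f_0\|_\infty\ge t|\cX_n)\pconv0$ for every $t>0$.

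\subsection{A general bound for Bayesian density-based clustering}\label{s:general}

We measure the accuracy of $f$ at the observations by
\[
h_n^2(f)=\frac1n\sum_{i=1}^n\varphi_f(x_i),\qquad
\varphi_f(x)=\min\Big[1,\big\{\sqrt{f(x)/f_0(x)}-1\big\}^2\Big].
\]

\begin{theorem}[Contraction at the observations]\label{thm:general}
For every density $f_0$, every prior, and all $n\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:transfer}
E\int_{\{h(f,f_0)\le\epsilon\}}h_n^2(f)\,P_M(df|\cX_n)\le16\epsilon^2 .
\end{equation}
Further, let $D$ be any metric on sub-partitions, let $\psi$ and $\widetilde\psi$ be clustering functions, and let $\widehat\psi$ minimize $\bC\mapsto\int D\{\widetilde\psi(f),\bC\}P_M(df|\cX_n)$. For every $K>0$,
\begin{equation}\label{eq:general}
D\{\widehat\psi,\psi(f_0)\}\le3\sup\big[D\{\widetilde\psi(f),\psi(f_0)\}:\ h(f,f_0)\le\epsilon,\ h_n(f)\le K\epsilon\big]
\end{equation}
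with probability at least $1-8E\,P_M\{h(f,f_0)>\epsilon|\cX_n\}-128/K^2$.
\end{theorem}

The proof is in Section~\ref{s:proofgeneral}. The bound of \citet{buch} has a supremum over a whole ball around $f_0$. Over a Hellinger ball that supremum is useless for level set clustering, since changing $f_0$ on a null set produces any active set. The constraint $h_n(f)\le K\epsilon$ in \eqref{eq:general} removes such densities, and it needs no extra assumption.

\subsection{Application to level set clustering}\label{s:application}

\subsubsection{Accuracy of the surrogate in the presence of errors}

For $0<t\le\lambda$, count the observations that $f$ places on the wrong side of $\lambda$ although $f_0$ is at least $t$ away from it:
\[
N_t(f)=\#\{i:f(x_i)\ge\lambda,\ f_0(x_i)\le\lambda-t\}+\#\{i:f(x_i)<\lambda,\ f_0(x_i)\ge\lambda+t\}.
\]
At such an observation $|\sqrt{f/f_0}-1|\ge t/(4\lambda)$, so
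\begin{equation}\label{eq:Nt}
N_t(f)\le16\lambda^2t^{-2}\,n\,h_n^2(f).
\end{equation}
Call $(\delta,m,f)$ \emph{$(t,\xi)$-admissible} if
\[
\delta\le\xi,\qquad m\le\xi n\delta^d,\qquad N_t(f)\le\xi\min(n\delta,\,m/\delta),
\]
and, when $d=1$, also $\log n\le\xi n\delta$. The quantities $n\delta$ and $m/\delta$ are the orders of the numbers of errors needed for a cut and for a bridge. The next result, proved in Section~\ref{s:proofsurrogate}, says that fewer errors do no harm, wherever they are placed.

\begin{theorem}\label{thm:surrogate}
Suppose Assumption~\ref{ass:regular} holds, and let $\zeta>0$. There are $t\in(0,\lambda]$ and $\xi>0$ such that, for all large $n$, with probability at least $1-\zeta$,
\[
D\{\widetilde\psi_{\delta,m}(f),\psi_\lambda(f_0)\}\le\zeta\quad\text{for every $(t,\xi)$-admissible }(\delta,m,f).
\]
\end{theorem}

\subsubsection{Consistency of level set clustering}

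Consider the following conditions on the tuning parameters:
\[
\text{(C1) }\ \delta_n\to0,\qquad
\text{(C2) }\ \frac{m_n}{n\delta_n^d}\to0,\qquad
\text{(C3) }\ \frac{\epsilon_n^2}{\delta_n}\to0,\qquad
\text{(C4) }\ \frac{n\epsilon_n^2\delta_n}{m_n}\to0.
\]
If $\delta_n$ and $m_n$ depend on the data, limits are taken in probability. The following theorem is proved in Section~\ref{s:proofmain}.

\begin{theorem}[Sufficiency]\label{thm:main}
Suppose Assumption~\ref{ass:regular}, (C1) and (C2) hold. If $d=1$, suppose also that $n\delta_n/\log n\to\infty$. Then $\widehat\psi_{\delta_n,m_n}$ is consistent in each of the following cases:
\begin{enumerate}
\item[(a)] the posterior is supremum norm consistent;
\item[(b)] the posterior contracts at Hellinger rate $\epsilon_n$, and (C3) and (C4) hold.
\end{enumerate}
\end{theorem}

For any $\epsilon_n\to0$ with $n\epsilon_n^2\ge1$, the choice $\delta_n=\epsilon_n^{2/(d+1)}$, $m_n=\lceil n\epsilon_n^2\rceil$ meets all the conditions. The choice
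\begin{equation}\label{eq:universal}
\delta_n=1/\log n,\qquad m_n=\lceil n/(\log n)^{d+1}\rceil
\end{equation}
meets them for all polynomial rates at once.

\begin{remark}
The corollary of \citet{buch} also permits radii that stay below a constant depending on $f_0$. Under their assumptions, this follows from the proof of case (a) with $m=1$. By uniform continuity and stability of the components, there are $t,\bar\delta>0$ such that no chain in $\{f_0\ge\lambda-t\}$ with steps shorter than $\bar\delta$ connects two true clusters. Hence, when $\|f-f_0\|_\infty<t$, the loss of $\widetilde\psi_{\delta,1}(f)$ is non-increasing in $\delta<\bar\delta$. Comparison with the radius $\min\{\delta_n,n^{-1/(2d)}\}$ then replaces (C1) by $\delta_n<\bar\delta$.
\end{remark}

\subsubsection{Necessity of the conditions}

Call a positive sequence $\epsilon_n\to0$ a \emph{regular rate} if $\epsilon_n$ is non-increasing and $n\epsilon_n^2$ is non-decreasing. Let $g$ be the density of $\frac12N(-3e_1,I)+\frac12N(3e_1,I)$, where $e_1$ is the first coordinate vector, and let $\lambda_g=g(3e_1)/2$. This level is not a critical value of $g$. It gives two clusters and satisfies Assumption~\ref{ass:regular}.

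\begin{theorem}[Necessity]\label{thm:converse}
Let $d\ge2$, let $\epsilon_n$ be a regular rate, and let $\delta_n,m_n$ be non-random.
\begin{enumerate}
\item[(a)] If (C1) or (C2) fails, then $\widehat\psi_{\delta_n,m_n}$ is inconsistent for some rescaling $(f_0,\lambda)$ of $(g,\lambda_g)$, even when the prior is the point mass at $f_0$.
\item[(b)] Suppose that (C1) and (C2) hold, but (C3) or (C4) fails. Let $(f_0,\lambda)=(g,\lambda_g)$ and $L\ge1$. Then there is a prior, not depending on $n$, whose posterior contracts at Hellinger rate $\epsilon_n$, and there is $c>0$, such that for infinitely many $n$
\[
\Pr\big[D\{\widehat\psi_{\delta,m_n},\psi_\lambda(f_0)\}\ge c\ \text{ for all }\delta\in[\delta_n/L,L\delta_n]\big]\ge1/10 .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{s:proofconverse}. Say that a rate \emph{guarantees consistency} if the estimator is consistent for every $(f_0,\lambda)$ satisfying Assumption~\ref{ass:regular} and every prior whose posterior contracts at that Hellinger rate. In the setting of Theorem~\ref{thm:converse}, \emph{the rate $\epsilon_n$ guarantees consistency if and only if (C1)--(C4) hold}. Likewise, (C1) and (C2) are the exact conditions for supremum norm consistent posteriors.

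For $m_n=1$ and $d\ge2$, conditions (C1) and (C2) give $n\delta_n^2\to\infty$, so (C4) implies (C3). The exact conditions for \texttt{BALLET} are therefore
\[
\delta_n\to0,\qquad n\delta_n^d\to\infty,\qquad n\epsilon_n^2\delta_n\to0 .
\]
The same threshold applies to the data adaptive radius, as we prove in Section~\ref{s:proofdefault}.

\begin{corollary}\label{cor:default}
Let $d\ge2$, and use $m=1$ and the radius \eqref{eq:deltahat} with $0<\gamma<1$, $k\to\infty$ and $k/n\to0$. Consider levels that satisfy Assumption~\ref{ass:regular} with $U\ne\emptyset$. Then \texttt{BALLET} is consistent for every supremum norm consistent posterior. A regular Hellinger rate guarantees its consistency if and only if
\[
\epsilon_n=o\big(n^{-(d-1)/(2d)}\,k^{-1/(2d)}\big).
\]
\end{corollary}

As an application, let $d\ge2$ and let $f_0$ be locally $\beta$-H\"older. Under their moment and tail conditions on $f_0$, \citet[Theorem 1]{stg} obtain the Hellinger rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for Dirichlet process location mixtures of normals with an inverse-Wishart prior on the covariance. Under similar conditions, \citet[Propositions 1 and 2]{cdb} obtain $n^{-\beta/(2\beta+d+2)}$, up to logarithms, for location-scale mixtures whose base measure has an independent inverse-Wishart covariance with enough degrees of freedom. With its default tuning, \texttt{BALLET} is thus consistent at regular levels when $\beta>d(d-1)/2$ in the first model, and when $\beta>(d-1)(d+2)/2$ in the second. With \eqref{eq:universal}, both models give consistent clustering for every $\beta>0$.

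\begin{remark}
\citet{buch} suggest replacing supremum norm contraction by convergence of $\{f\ge\lambda\}$ to $S_\lambda$, either in the volume of the symmetric difference or in Hausdorff distance. For $d\ge2$ and non-random $\delta_n\to0$, even both together are insufficient. If (C2) fails, this follows from Theorem~\ref{thm:converse}(a). Otherwise, $\epsilon_n^2=\sup_j\min(1,j/n)\delta_j$ defines a regular rate that violates (C3). In the construction of Section~\ref{s:proofconverse}, the posterior level sets are then $\{g\ge(1+o_P(1))\lambda\}$ with at most a slab of vanishing width removed, and these converge in both senses.
\end{remark}

\section{Discussion}

We have characterized when Hellinger contraction of the density posterior yields consistent level set clustering. The threshold for \texttt{BALLET} becomes more demanding as the dimension grows, because a bridge is one-dimensional however large $d$ is. The neighbor count $m$ removes this effect and can be computed from the same neighborhood graph.

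The results have limits. The priors in Theorem~\ref{thm:converse}(b) are artificial. They show that nothing more follows from a contraction rate alone, and a particular prior may well be consistent outside (C3) and (C4). We do not claim necessity for $d=1$, and we do not study the rate at which the loss vanishes. Finally, \eqref{eq:transfer} uses Bayes' formula. Theorem~\ref{thm:main}(a) applies equally to martingale posteriors, but extending part (b) to them would need another argument.

\newpage
\setcounter{section}{0}\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Theory details}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:regular}}\label{s:regular}

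The set $W=S_\lambda$ is compact, and $P_0(f_0=\lambda)>0$ for only countably many $\lambda$. For $x,y\in\mathbb Q^d$, let $\ell(x,y)$ be the supremum of the real $s$ for which $x$ and $y$ lie in one component of $\{f_0>s\}$. Suppose that two components of $\{f_0>\lambda\}$ lie in one component of $S_\lambda$. They are open, so they contain rational points $x$ and $y$. These points are connected in $\{f_0>s\}$ exactly when $s<\lambda$. Hence $\lambda=\ell(x,y)$, which leaves countably many possibilities.

The mass condition of \citet{buch} gives $P_0(f_0=\lambda)=0$. By their stability condition, two points of $U$ that are connected in $S_\lambda$ are connected in $S_{\lambda+t}\subseteq U$ for small $t>0$. This proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{s:proofgeneral}

We start with \eqref{eq:transfer}. Let $\mathcal B=\{f:h(f,f_0)\le\epsilon\}$. By exchangeability, it suffices to bound the expectation of
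\[
I(x_n)=\int_{\mathcal B}\varphi_f(x_n)\,P_M(df|\cX_n)\le1 .
\]
Condition on $x_1,\dots,x_{n-1}$. The measure $1_{\mathcal B}(f)\prod_{i<n}f(x_i)\Pi(df)$ is almost surely finite, because its total mass has Lebesgue integral at most one. If it is zero, then $I=0$. Otherwise normalize it to a probability measure $\nu$, which does not depend on $x_n$, and put
\[
p(x)=\int f(x)\,\nu(df),\qquad q(x)=\int\big\{\sqrt{f(x)}-\sqrt{f_0(x)}\big\}^2\nu(df).
\]
Then $\int q\le\epsilon^2$. We claim that $f_0I\le16q$ almost everywhere on $\{f_0>0\}$. Integrating this inequality gives \eqref{eq:transfer}.

Where $p<f_0/4$, Jensen's inequality gives $q\ge(\sqrt{f_0}-\sqrt p)^2\ge f_0/4$, and the claim follows from $I\le1$. Where $p\ge f_0/4$, restrict the denominator in Bayes' formula to $\mathcal B$ to obtain
\[
f_0(x)I(x)\le\frac{f_0(x)}{p(x)}\int\varphi_f(x)f(x)\,\nu(df)\le4\int\varphi_f(x)f(x)\,\nu(df).
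\]
It remains to check that $\varphi_ff\le4(\sqrt f-\sqrt{f_0})^2$. If $f\le4f_0$, use $\varphi_f\le(\sqrt f-\sqrt{f_0})^2/f_0$. If $f>4f_0$, use $\varphi_f\le1$ and $\sqrt f-\sqrt{f_0}\ge\sqrt f/2$. This proves the claim.

For the second assertion we use a standard property of medians.

\begin{lemma}\label{lem:median}
If $D\{\widetilde\psi(f),\bC\}\le r$ with posterior probability at least $3/4$, then $D(\widehat\psi,\bC)\le3r$.
\end{lemma}

\begin{proof}
Let $\alpha\ge3/4$ be this probability and let $\Delta=D(\widehat\psi,\bC)$. The difference $D\{\widetilde\psi(f),\widehat\psi\}-D\{\widetilde\psi(f),\bC\}$ is always at least $-\Delta$, and it is at least $\Delta-2r$ on the given event. Its posterior mean is not positive. Thus $\Delta\le2\alpha r/(2\alpha-1)\le3r$.
\end{proof}

By \eqref{eq:transfer}, the posterior probability of $\mathcal B\cap\{h_n>K\epsilon\}$ has expectation at most $16/K^2$. By Markov's inequality, with the probability stated in the theorem, this set and $\mathcal B^c$ each have posterior probability at most $1/8$. Lemma~\ref{lem:median} now gives \eqref{eq:general}. \qed

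\subsection{Proof of Theorem~\ref{thm:surrogate}}\label{s:proofsurrogate}

We first prove two facts about the grid $\Lambda=\{1,\dots,\ell\}^d$ with $d\ge2$. Paths and components refer to nearest neighbor edges. A \emph{plane} is obtained by fixing all but two coordinates. Two sites of a plane \emph{touch} if each of their coordinates differs by at most one; in particular, a site touches itself. The terms $*$-connected and $*$-component refer to this relation. A given site lies in at most $64^s$ $*$-connected subsets of size $s$ of a given plane, since each such set is the range of a walk of length $2(s-1)$ around a spanning tree.

The first lemma is the parity argument of \citet[Lemma 1]{timar}, in the form we need.

\begin{lemma}\label{lem:planar}
Let $F_1,F_2$ be subsets of a plane such that no site of $F_1$ touches a site of $F_2$. If $u$ and $v$ are joined in the plane by a path avoiding $F_1$, and also by a path avoiding $F_2$, then they are joined in the plane by a path avoiding both.
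\end{lemma}

\begin{proof}
Let $A$ be the set of sites reachable from $u$ while avoiding $F_1\cup F_2$, and suppose $v\notin A$. The edges leaving $A$ split into sets $\partial_1$ and $\partial_2$, according to whether they end in $F_1$ or in $F_2$. Each unit square has an even number of edges in $\partial_1\cup\partial_2$. Its corners touch one another, so it cannot meet both sets, and it has an even number of edges in $\partial_1$. Every closed walk is a sum of unit squares modulo two, so it uses $\partial_1$ an even number of times. However, the first path does not use $\partial_1$, while the second uses it an odd number of times, because it goes from $A$ to $A^c$ without using $\partial_2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:percolation}
Let $R\subseteq\Lambda$ be random, with $\Pr(F\subseteq R)\le p^{|F|}$ for every $F\subseteq\Lambda$, where $p\le1$. The following hold with $C$ depending only on $d$.
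\begin{enumerate}
\item[(i)] Any two given sites are joined in $\Lambda\setminus R$ with probability at least $1-C\sqrt p$.
\item[(ii)] There is a function $Y\ge0$ of $R$ with $EY\le C\sqrt p$ such that, for every $Z\subseteq\Lambda$, some component of $\Lambda\setminus(R\cup Z)$ contains at least a fraction $1-Y-C|Z|/\ell^{d-1}$ of $\Lambda$, whenever this number is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a non-empty $*$-connected subset $F$ of a plane \emph{threatens} a site $u$ of that plane if all of $F$ lies within supremum distance $|F|$ of $u$. Call $u$ \emph{unsafe} if, in some plane $\cP$ through $u$, it is threatened by a $*$-component of $(R\cup Z)\cap\cP$. Sites of $R\cup Z$ are unsafe.

We claim that two safe sites $u,v$ of a plane $\cP$ are joined in $\cP\setminus(R\cup Z)$. By Lemma~\ref{lem:planar} and induction, it suffices to join them while avoiding a single $*$-component $F$. Since $F$ threatens neither site, $|F|<\ell$ and neither site lies in the smallest rectangle containing $F$. Some full row and some full column miss this rectangle. Any site outside the rectangle reaches one of them along its own row or column without entering the rectangle. The claim follows.

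For general $u,v\in\Lambda$, change the coordinates of $u$ to those of $v$ one at a time. If all $d+1$ resulting sites are safe, then $u$ and $v$ are joined in $\Lambda\setminus(R\cup Z)$.

Call $u$ \emph{exposed} if it is threatened by some set that has at least half of its sites in $R$. In a given plane, at most $(2s+1)^264^s\le576^s$ sets of size $s$ threaten $u$. Each has half its sites in $R$ with probability at most $2^sp^{s/2}$. Hence
\[
\Pr(u\text{ is exposed})\le\min\Big\{1,\binom d2\sum_{s\ge1}(1152\sqrt p)^s\Big\}\le C\sqrt p .
\]
When $Z=\emptyset$, every unsafe site is exposed. This proves (i).

An unsafe site that is not exposed is threatened by a $*$-component with at least half its sites in $Z$. In a plane that contains $z$ sites of $Z$, such components have total size at most $2z$. A component $F$ threatens at most $9|F|^2$ sites, so together they threaten a fraction at most $\min(1,36z^2/\ell^2)\le6z/\ell$ of the plane. Average over each of the $\binom d2$ families of parallel planes. The fraction of unsafe sites is then at most
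\[
\eta=Y_0+6\binom d2|Z|/\ell^{d-1},
\]
where $Y_0$ is the fraction of exposed sites. If $u$ and $v$ are independent and uniform on $\Lambda$, each of the $d+1$ sites above is uniform, so $u$ and $v$ are joined with probability at least $1-(d+1)\eta$. This probability is at most the fraction of $\Lambda$ in the largest component. Thus (ii) holds with $Y=(d+1)Y_0$.
\end{proof}

We will also use the following consequence of the Cauchy--Schwarz inequality. If $n_1,\dots,n_J$ are the numbers of observations in $J$ fixed disjoint sets, then
\begin{equation}\label{eq:counts}
E\sum_{j=1}^J|n_j-En_j|\le\sum_{j=1}^J\sqrt{En_j}\le\sqrt{nJ}.
\end{equation}
The next lemma rules out cuts.

\begin{lemma}\label{lem:cube}
Let $Q$ be a closed cube on which $f_0\ge\lambda+t$, and let $\zeta>0$. If $\xi$ is small enough, then for every $n\ge2$ the following holds with probability at least $1-\zeta$. For every $(t,\xi)$-admissible $(\delta,m,f)$, all but at most $\zeta n$ of the observations in $Q$ belong to one cluster of $\widetilde\psi_{\delta,m}(f)$.
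\end{lemma}

\begin{proof}
Constants may depend on $d$, $\lambda$ and the side length $b$ of $Q$. Given $\delta$, divide $Q$ into $\ell^d$ cells of side $s=b/\ell$, where $\ell$ is the power of two with $\delta/(6\sqrt d)<s\le\delta/(3\sqrt d)$. Points in the same cell, or in cells sharing a face, are less than $\delta$ apart. Put $\mu=ns^d$. Admissibility gives $\mu\ge cm/\xi\ge c/\xi$.

Let $R$ be the set of cells with fewer than $\lambda\mu/2$ observations. It depends only on $\ell$ and the data. The total count in a set $F$ of cells is binomial with mean at least $\lambda\mu|F|$, so Chernoff's bound gives $\Pr(F\subseteq R)\le e^{-\lambda\mu|F|/8}$. Let $Z$ be the set of cells with at least $\lambda\mu/4$ inactive observations. Every inactive observation in $Q$ is counted by $N_t(f)$, so
\[
|Z|\le4\xi n\delta/(\lambda\mu)\le C\xi\ell^{d-1}.
\]
For small $\xi$, each cell outside $R\cup Z$ has at least $\lambda\mu/4\ge m$ active points, and they are all linking. Hence the active points in a component of such cells belong to one cluster.

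Let $T_\ell$ be the sum over cells of the absolute deviations of the counts from their means, divided by $n$. By \eqref{eq:counts}, $ET_\ell\le(b^d/\mu)^{1/2}$. If $d\ge2$, let $Y_\ell$ be the variable of Lemma~\ref{lem:percolation}(ii), so that $EY_\ell\le Ce^{-\lambda\mu/16}$. If $d=1$, then $Z=\emptyset$ for small $\xi$, and we let $Y_\ell$ be the indicator of $R\ne\emptyset$. In that case $\mu\ge(c/\xi)\log n$, so $EY_\ell\le(nb/\mu)e^{-\lambda\mu/8}\le b/\mu$ for small $\xi$.

The values of $\mu$ allowed by these lower bounds form a geometric progression whose smallest term is at least $c/\xi$. Summing over them gives $\sum_\ell E(Y_\ell+T_\ell)\le C\sqrt\xi$. So with probability at least $1-C\xi^{1/4}$, we have $Y_\ell+T_\ell\le\xi^{1/4}$ for all these $\ell$.

On this event, for every admissible triple, one component of cells outside $R\cup Z$ covers $Q$ except for a set of volume at most $C\xi^{1/4}$. The corresponding cluster misses at most
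\[
n\sup\{P_0(A):\operatorname{Leb}(A)\le C\xi^{1/4}\}+nT_\ell+N_t(f)
\]
observations of $Q$. Since $P_0$ is absolutely continuous and $N_t(f)\le\xi^2n$, this is at most $\zeta n$ for small $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
By Assumption~\ref{ass:regular}, almost surely the true clusters are the non-empty intersections of $\cX_n$ with the components of $U$. Choose finitely many components $V_1,\dots,V_J$ and non-empty connected compact sets $V_j'\subseteq V_j$ with $P_0(U\setminus\bigcup_jV_j')\le\zeta/16$. Cover each $V_j'$ by the interiors of finitely many closed cubes contained in $V_j$, each interior meeting $V_j'$. The overlap graph of these interiors is connected, because $V_j'$ is.

For each pair $j\ne j'$, the sets $V_j$ and $V_{j'}$ lie in distinct components of the compact set $W$. So $W$ is a disjoint union of compact sets $W'\supseteq V_j$ and $W''\supseteq V_{j'}$. Put $\rho=\dist(W',W'')/4>0$. The \emph{shell} $\{z:\rho\le\dist(z,W')\le3\rho\}$ is compact and disjoint from $W$.

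By compactness and the definitions of $U$ and $W$, we can fix $t\in(0,\lambda]$ such that $f_0\ge\lambda+t$ on all the cubes and $f_0\le\lambda-t$ on all the shells. Since $\{f_0=\lambda\}\subseteq W\setminus U$, we can also require $P_0(|f_0-\lambda|<t)\le\zeta/16$.

\emph{No cuts.} Let $\omega>0$ be the least $P_0$-mass of a non-empty intersection of two cube interiors, where the two cubes may coincide. Apply Lemma~\ref{lem:cube} to each cube, with a tolerance $\zeta'<\omega/4$ such that $\zeta'$ times the number of cubes is at most $\zeta/8$. With probability tending to one, each of these intersections holds more than $2\zeta'n$ observations. The clusters that the lemma gives for overlapping cubes then share a point, and so coincide. Thus, with probability at least $1-\zeta/8-o(1)$, every admissible triple has clusters $G_1,\dots,G_J$ with two properties: $G_j$ meets $V_j$, and $\sum_j|(\cX_n\cap V_j')\setminus G_j|\le\zeta n/8$.

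\emph{No bridges.} Take $\xi<\rho/3$ for every shell, and suppose that $G_j=G_{j'}$ with $j\ne j'$. A path of linking points then runs from $W'$ to $W''$. Along it, $\dist(\cdot,W')$ goes from $0$ to at least $4\rho$ in steps smaller than $\delta$. So for each integer $0\le r<\lfloor2\rho/(3\delta)\rfloor$ the path has a vertex $z_r$ with
\[
\rho+(3r+1)\delta\le\dist(z_r,W')<\rho+(3r+2)\delta .
\]
The balls $B(z_r,\delta)$ are disjoint, lie in the shell, and each contain at least $m$ active points. Hence $N_t(f)\ge m\rho/(3\delta)>\xi m/\delta$, contrary to admissibility. So the $G_j$ are distinct.

\emph{Counting pairs.} Call an observation exceptional if it lies in $U\setminus\bigcup_jV_j'$, or in some $V_j'\setminus G_j$, or in $A_f\triangle A_{f_0}$. With probability tending to one, the sets $U\setminus\bigcup_jV_j'$ and $\{|f_0-\lambda|<t\}$ each hold at most $\zeta n/8$ observations. Also $N_t(f)\le\xi^2n\le\zeta n/8$ for small $\xi$. There are then at most $\zeta n/2$ exceptional observations. Every discordant pair contains one, so the fraction of discordant pairs is at most $\zeta$.
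\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:proofmain}

Fix $\zeta>0$ and take $t,\xi$ from Theorem~\ref{thm:surrogate}. The admissibility conditions that do not involve $f$ hold with probability tending to one.

In case (a), $N_t(f)=0$ whenever $\|f-f_0\|_\infty<t$, and the posterior probability of this event tends to one. By Theorem~\ref{thm:surrogate} and Lemma~\ref{lem:median}, the loss of the estimator is at most $3\zeta$ with probability at least $1-\zeta-o(1)$.

In case (b), put $B_n=\min(n\delta_n,m_n/\delta_n)$. Conditions (C3) and (C4) say that $n\epsilon_n^2/B_n\pconv0$. Choose non-random $K_n\to\infty$ so slowly that $K_n^4n\epsilon_n^2/B_n\pconv0$, and apply Theorem~\ref{thm:general} with $\epsilon=K_n\epsilon_n$ and $K=K_n$. The bound \eqref{eq:general} then holds with probability tending to one. By \eqref{eq:Nt}, every $f$ in its supremum has $N_t(f)\le16\lambda^2t^{-2}K_n^4n\epsilon_n^2$, and this is at most $\xi B_n$ with probability tending to one. Again the loss is at most $3\zeta$ with probability at least $1-\zeta-o(1)$. Since $\zeta$ is arbitrary, both cases follow. \qed

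\subsection{Proof of Theorem~\ref{thm:converse}}\label{s:proofconverse}

By Lemma~\ref{lem:median} with $r=0$, if the posterior gives mass at least $3/4$ to a single density $f$, then $\widehat\psi_{\delta,m}=\widetilde\psi_{\delta,m}(f)$ for all $\delta$ and $m$.

\begin{proof}[Proof of part (a)]
Take $f_0(x)=\sigma^{-d}g(x/\sigma)$, $\lambda=\sigma^{-d}\lambda_g$, and the point mass prior at $f_0$. The two true clusters have positive masses that do not depend on $\sigma$.

If $\delta_n\ge c$ along a subsequence, choose $\sigma$ so small that $S_\lambda$ has diameter less than $c$. The active points then form one cluster or are all singletons. In either case the fraction of discordant pairs stays bounded away from zero.

Suppose instead that $m_n\ge cn\delta_n^d$ along a subsequence, and let $\theta>0$. For large $\sigma$, the conditional expected number of other observations in $B(x_i,\delta_n)$ is at most $Cn\delta_n^d\sigma^{-d}\le\theta m_n$. To belong to a cluster of size two or more, $x_i$ needs at least $\max(1,m_n-1)\ge m_n/2$ such observations. This has probability at most $2\theta$. So with probability at least $1/2$, at most $4\theta n$ observations belong to such clusters. For small $\theta$, this rules out consistency.
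\end{proof}

From now on $(f_0,\lambda)=(g,\lambda_g)$. Say that a function $u$ \emph{survives} if $u(x_i)>0$ for all $i\le n$. The next lemma builds one prior whose posterior selects the first survivor from a list that is allowed to depend on $n$.

\begin{lemma}\label{lem:prior}
Let $\epsilon_n$ be a regular rate, $\cN$ an infinite set of positive integers, and $C_0\ge1$. For each $n\in\cN$, let $\cL_n$ be a finite ordered list of measurable functions $u$ such that $\|u-g\|_1\le C_0\epsilon_n^2$ and $u/g$ takes values in $\{0\}\cup[1/C_0,C_0]$. Then there is a prior with the following properties.
\begin{enumerate}
\item[(i)] Its posterior contracts at $g$ at Hellinger rate $\epsilon_n$.
\item[(ii)] For infinitely many $n\in\cN$, the following holds on an event of probability at least $1/5$. If $\cL_n$ has a survivor and $u$ is the first one, then the posterior gives mass at least $3/4$ to a density that equals $u/z$ on $\cX_n$, for a constant $z\in[1/2,3/2]$.
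\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge2$, let $H_j$ be the half-space of the form $\{x:x\cdot e_1>b_j\}$ with $P_0(H_j)=2^{-j}$. Put $j(n)=\lceil\log_2n\rceil$. Pass to an infinite subset of $\cN$ on which the $j(n)$ are distinct and at least $2$, and $C_0\epsilon_n^2\le1/4$.

Define \emph{block} $j$ as follows. Start with $\cL_n$ if $j=j(n)$ for some $n\in\cN$, and with the empty list otherwise. Append $g$. Then multiply every entry by $1_{H_j^c}$ and divide it by its integral $z\in[1/2,3/2]$. With $\Gamma=2C_0$, every density $f$ in the block has $f/g\in\{0\}\cup[1/\Gamma,\Gamma]$. Since the rate is regular, $2^{-j}\le\epsilon_{2^j}^2/\epsilon_1^2$ and $\epsilon_n^2\le2\epsilon_{2^{j(n)}}^2$. Therefore
\begin{equation}\label{eq:block}
h^2(f,g)\le\|f-g\|_1\le C\epsilon_{2^j}^2\qquad\text{for every $f$ in block }j.
\end{equation}
Concatenate the blocks into a sequence $f^{(1)},f^{(2)},\dots$. Give $f^{(r)}$ prior mass proportional to $\pi_r$, where $\pi_1=1$ and $\pi_{r+1}=\Gamma^{-4^j}\pi_r$ when $f^{(r)}$ is in block $j$.

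At any sample size $n$, let $J_n$ be the least $j\ge2$ for which $H_j$ contains no observation. Since $\Pr(J_n\le j)=(1-2^{-j})^n$, both $2^{J_n}/n$ and its reciprocal are bounded in probability. No density in an earlier block survives, and the last one in block $J_n$ does. So the first survivor $f^{(r)}$ lies in block $J_n$. The posterior odds against it are at most
\[
\Gamma^{2n}\sum_{s>r}\pi_s/\pi_r\le2\,\Gamma^{2n-4^{J_n}}\pconv0 .
\]
By \eqref{eq:block} and regularity of the rate, $h^2(f^{(r)},g)\le C\max(1,n2^{-J_n})\epsilon_n^2=O_P(\epsilon_n^2)$. This proves (i).

With $y=n2^{-j(n)}\in(1/2,1]$, the event $\{J_n=j(n)\}$ has probability $e^{-y}-e^{-2y}+o(1)$, which exceeds $1/5$ for large $n$. On this event $H_{j(n)}$ contains no observation and $4^{J_n}\ge n^2$. This proves (ii).
\end{proof}

\begin{proof}[Proof of part (b) when (C3) fails]
There is an infinite set $\cN$ on which $\delta_n\le C\epsilon_n^2$. Let $\cL_n$ consist of the single function that equals $\min(g,\lambda/3)$ on the slab $\{|x\cdot e_1-3|\le L\delta_n\}$ and equals $g$ elsewhere. The slab has mass $O(\delta_n)$, so Lemma~\ref{lem:prior} applies. This function always survives. On the event in (ii), the slab contains no active point, and for $\delta\le L\delta_n$ no edge crosses it. The true cluster around $3e_1$ has mass bounded away from zero on each side of the slab. Pairs of its observations on opposite sides are discordant, so the law of large numbers gives the claim.
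\end{proof}

\begin{proof}[Proof of part (b) when (C4) fails]
Write $m=m_n$. There is an infinite set $\cN$ on which $m/(n\delta_n)\le C\epsilon_n^2$, and we consider large $n\in\cN$. A straight bridge of mass $O(\epsilon_n^2)$ may be broken by gaps in the sample. We design a list whose first survivor goes around the gaps.

\emph{Cells and probes.} Divide $[-4,4]^d$ into $\ell^d$ equal cells, with $\ell=\lceil24\sqrt d\,L/\delta_n\rceil$. Points in the same cell, or in cells sharing a face, are less than $\delta_n/L$ apart. Fix a large integer $\kappa$. Every cell has $P_0$-mass at least $c\delta_n^d$. By (C2), we can therefore choose in each cell $\kappa m$ disjoint sets of $P_0$-mass $1/n$, called \emph{probes}.

Let $R$ be the set of cells in which at least $(\kappa-1)m+1$ probes contain no observation. A cell outside $R$ has at least $m$ observations in its probes. Any $r$ given probes are all empty with probability at most $e^{-r}$. A union bound over the choices of probes gives
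\[
\Pr(F\subseteq R)\le\big\{2^{\kappa m}e^{-(\kappa-1)m}\big\}^{|F|}\le p^{|F|},\qquad p=2^\kappa e^{1-\kappa},
\]
and $p\to0$ as $\kappa\to\infty$.

Choose cells $v_-$ and $v_+$ whose closures contain $-3e_1$ and $3e_1$, and which lie in one row $\mathcal R$ parallel to $e_1$. Fix a plane $\cP\supseteq\mathcal R$. Let $Q_\pm$ be cubes of cells centered at $v_\pm$, whose side lengths converge to a positive constant so small that $g\ge3\lambda/2$ on both. They lie in different true clusters. Let $F_*$ be the union of the $*$-components of $R\cap\cP$ that meet $\mathcal R$.

For $\kappa$ large enough and all large $n$, the following four events hold together with probability at least $9/10$:
\begin{enumerate}
\item $v_-$ and $v_+$ are joined in $\cP\setminus R$;
\item for each sign, $v_\pm$ is joined in $Q_\pm\setminus R$ to at least half the cells of $Q_\pm$;
\item $|F_*|\le\ell$;
\item the absolute deviations of the cell counts from their means sum to at most $n(\ell^d/n)^{1/4}$.
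\end{enumerate}
The first two follow from Lemma~\ref{lem:percolation}(i) and Markov's inequality. For the third, note that $E|F_*|\le\ell\sum_{s\ge1}s(64p)^s$. The fourth follows from \eqref{eq:counts}, since $\ell^d/n\to0$ by (C1) and (C2).

\emph{The list.} Let $F\subseteq\cP$ be any set of at most $\ell$ cells, possibly empty, all of whose $*$-components meet $\mathcal R$. Let $F^+$ consist of the cells of $\cP\setminus F$ that lie in $\mathcal R$ or touch $F$, so that $|F^+|\le9\ell$. For each such $F$, and each selection of $(\kappa-1)m+1$ probes in every cell of $F$, include in $\cL_n$ the function
\[
u=\begin{cases}0&\text{on the selected probes},\\ \max(g,2\lambda)&\text{on all probes in cells of }F^+,\\ g&\text{elsewhere.}\end{cases}
\]
Order the list by decreasing $|F|$. Each $u$ differs from $g$ on a set of $P_0$-mass at most $10\ell\kappa m/n\le C\epsilon_n^2$, and $g$ is bounded away from zero on $[-4,4]^d$. So Lemma~\ref{lem:prior} applies. With probability at least $1/10$, its event and the four events above all occur. We work on this intersection.

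\emph{The bridge.} An entry can survive only if $F\subseteq R$, in which case $F\subseteq F_*$. Since $|F_*|\le\ell$, some entry with $F=F_*$ is in the list and survives. Hence the first survivor $u$ has $F=F_*$. By the definition of $F_*$, no cell of $F_*^+$ is in $R$.

Apply Lemma~\ref{lem:planar} with $F_1=F_*$ and $F_2=\cP\setminus(F_*\cup F_*^+)$, which do not touch. The first event gives a path from $v_-$ to $v_+$ avoiding $F_1$, and the row $\mathcal R$ avoids $F_2$. So a path of cells in $F_*^+$ joins $v_-$ to $v_+$. Each of its cells has at least $m$ observations in its probes, and these are active because $u/z\ge2\lambda/z>\lambda$ there.

Since $u$ survives, $u\ge g$ at every observation, so all observations in $Q_\pm$ are active too. For every $\delta\ge\delta_n/L$, the second event now shows that one cluster contains all the observations in at least half the cells of $Q_-$ and at least half the cells of $Q_+$. By the fourth event, this cluster has at least $cn$ observations from each true cluster. The resulting $c^2n^2$ pairs are discordant.
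\end{proof}

\subsection{Proof of Corollary~\ref{cor:default}}\label{s:proofdefault}

Put $\delta_n=(k/n)^{1/d}$. We show that there is $L$, depending only on $f_0$, $\lambda$ and $\gamma$, such that
\begin{equation}\label{eq:radius}
\Pr(\delta_n/L\le\hat\delta\le L\delta_n)\to1
\end{equation}
for every Hellinger consistent posterior. This includes supremum norm consistent posteriors, because $h^2(f,f_0)\le2\int(f_0-f)_+\le2\int\min(f_0,\|f-f_0\|_\infty)$.

By \eqref{eq:transfer} and $h_n\le1$, the posterior mean of $h_n^2(f)$ tends to zero in probability. The function $r\mapsto(1-\sqrt r)_+^2$ is convex. So if $f_0(x_i)\ge\lambda+t$ and $\hat f(x_i)<\lambda$, with $0<t\le\lambda$, Jensen's inequality shows that the posterior mean of $\varphi_f(x_i)$ is at least $t^2/(16\lambda^2)$. There are thus only $o_P(n)$ such observations. Taking $t$ small gives $|A_{\hat f}|\ge nP_0(U)/2$ with probability tending to one.

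Let $v_d$ be the volume of the unit ball. At a Lebesgue point $x$ of $f_0$, we have $nP_0\{B(x,r\delta_n)\}/k\to v_dr^df_0(x)$ for each $r>0$. Since $k\to\infty$, Chebyshev's inequality gives
\[
\delta_k(x_1)/\delta_n\pconv\{v_df_0(x_1)\}^{-1/d}\in(0,\infty).
\]
By exchangeability, all but $o_P(n)$ of the ratios $\delta_k(x_i)/\delta_n$ are within a factor of two of $\{v_df_0(x_i)\}^{-1/d}$. By the law of large numbers, we can choose $L$ so that, with probability tending to one, fewer than $\min(\gamma,1-\gamma)\,nP_0(U)/4$ of them lie outside $[1/L,L]$. Together with the bound on $|A_{\hat f}|$, this proves \eqref{eq:radius}.

With $m=1$, both $\delta_n$ and $\hat\delta$ therefore satisfy (C1) and (C2). Condition (C4) is equivalent to the condition on $\epsilon_n$ in the corollary, and it implies (C3) because $n\delta_n^2\to\infty$. Theorem~\ref{thm:main} gives the positive statements. If (C4) fails, Theorem~\ref{thm:converse}(b), applied with the $L$ of \eqref{eq:radius} for $(g,\lambda_g)$, gives a prior for which $\widehat\psi_{\hat\delta,1}$ is inconsistent. \qed

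\end{document}
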